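\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,palatino}
\usepackage[margin=2.8cm]{geometry}
\def\btheta{\boldsymbol{\theta}}
\def\bmu{\boldsymbol{\mu}}
\def\by{\boldsymbol{y}}
\def\bx{\boldsymbol{x}}
\def\bh{\boldsymbol{h}}
\def\bX{\boldsymbol{X}}
\def\bZ{\boldsymbol{Z}}
\def\bI{\boldsymbol{I}}
\def\bzero{\boldsymbol{0}}
\def\real{{\mathbb R}}
\def\Ksc{{\mathcal K}}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\def\eps{\epsilon}
\def\pDens{\mathfrak{p}}
\def\oneFone{{}_1F_1}
\def\bib{\vskip6pt\par\noindent\hangindent=1 true cm\hangafter=1}
\def\casehead#1{\vskip2mm\noindent\underline{\textit{#1}}\par\nobreak\vskip2mm}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\begin{document}

\centerline{\Large\bf The Risk of the Grouped Horseshoe Prior}
\vskip2mm
\centerline{\Large\bf in Every Dimension and at Every Sample Size}
\vskip5mm
\centerline{Claude. Autonomous unpublished manuscript}
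\vskip5mm
\centerline{\large\bf Abstract}
\vskip2mm

He \& Wand (2024) gave large-sample upper bounds on the Ces\`aro-average
Kullback-Leibler risk of the Grouped Horseshoe prior, for a fixed group size and
a fixed true mean. We replace them with a closed-form expression that determines the
cumulative risk, from above and below, to within an absolute constant. One constant
serves for all sample sizes, group sizes, noise levels, global scales and true
means. The expression extends to a wide class of Normal scale mixtures and, for
groups of size two or more, has a refinement with uniformly vanishing error.
Super-efficiency is not lost through grouping: at the origin, the mean squared error
for the whole group is always below that of the sample mean of one coordinate.

\section{Introduction}\label{sec:intro}

The horseshoe prior of Carvalho \textit{et al.} (2010) is a Normal scale mixture
with a Half-Cauchy standard deviation. Xu \textit{et al.} (2016) let a group of $d$
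coefficients share one mixing variable, so that the group is shrunk as a unit.
He \& Wand (2024) named the resulting $d$-variate law the \emph{Grouped Horseshoe}
distribution, found its density function and asked which properties of the scalar
prior it inherits. The property for which they found the answer to depend on $d$
concerns the Ces\`aro-average Kullback-Leibler risk $R_n$ for $n$ observations from
$N(\btheta^0,\sigma^2\bI_d)$. Their Result 4 states that, as $n\to\infty$ with all
else fixed,
\begin{equation}
nR_n\le\begin{cases}
\tfrac12\log n-I(d=1)\log\log n+O(1)&\mbox{if $\btheta^0=\bzero$},\\[1ex]
\tfrac d2\log n+O(1)&\mbox{if $\btheta^0\ne\bzero$}.
\end{cases}
\label{eq:HW}
\end{equation}
From the missing iterated logarithm they concluded that super-efficiency fails
for $d\ge2$.

The bounds (\ref{eq:HW}) are one-sided, and their remainders depend in an
unspecified way on $d$, $\sigma$ and $\btheta^0$. They do not describe the passage
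from one line to the other. Nor do they cover large groups, weak signals or a small
global scale, all of which are common in grouped variable selection.

Our main result is a closed-form expression for $nR_n$ whose error is bounded by an
absolute constant, with no restriction on any parameter. It shows that
(\ref{eq:HW}) holds with equality, that the remainder at the origin grows with the
group size as $\frac14\log d$, and that a third regime appears when the global scale
is small. We also obtain an expression with vanishing error, corresponding results
for the unaveraged risks, and a comparison with the minimax risk.

Earlier two-sided results hold the dimension fixed. For a fixed $\btheta^0\ne\bzero$,
Clarke \& Barron (1990) give $nR_n$ up to $o(1)$. The orders on the first line of
(\ref{eq:HW}) are those that singular learning theory (Watanabe, 2009) assigns to
the product of a scalar and a $d$-vector. Watanabe \& Amari (2003) study the limiting
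risk of such product models when the truth is at distance $n^{-1/2}$ from the
singularity. We do not regard these fixed-dimension orders as new.

Recent work on horseshoe risk has mostly concerned scalar groups.
Polson \textit{et al.} (2026) revisit scalar super-efficiency. Zhai \&
Ro\v{c}kov\'a (2026) derive upper bounds on the predictive risk that establish
asymptotic minimaxity over sparse vectors, and Han (2026) gives higher-order
expansions of worst-case squared error. For a single group, Polson \& Scott (2012)
computed the squared error risk and noted large gains near the origin, and Maruyama
\& Matsuda (2024) proved minimaxity at unit scale for $d\ge7$. To our knowledge, no
earlier result determines the Kullback-Leibler risk uniformly in dimension, scale and
signal.

Section \ref{sec:form} contains the main result and its extension to other priors.
Section \ref{sec:prop} develops its statistical consequences, and Section
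\ref{sec:conc} concludes. All proofs are in the supplement.

\subsection{Notation}

We write $I(\cdot)$ for an indicator, $\Vert\cdot\Vert$ for the Euclidean norm, and
$x_+\equiv\max(x,0)$, $x_-\equiv\max(-x,0)$. The $N(0,1)$ density and distribution
functions are $\phi$ and $\Phi$, and $\chi^2_d(\delta)$ is a chi-squared variable with
$d$ degrees of freedom and non-centrality $\delta$. In the main text $C$ is an
\emph{absolute} constant and $C_K$ depends only on $K$. Their values may change
between occurrences.

\section{Risk Explicit Form}\label{sec:form}

For known $\sigma,\tau>0$, consider the model
\begin{equation}
\by_1,\ldots,\by_n|\btheta\stackrel{\rm ind.}{\sim}N(\btheta,\sigma^2\bI_d),\quad
\btheta|\lambda\sim N(\bzero,\tau^2\lambda^2\bI_d),\quad
\pDens(\lambda)=\frac{2I(\lambda>0)}{\pi(1+\lambda^2)}.
\label{eq:model}
\end{equation}
The setting of (\ref{eq:HW}) is $\tau=1$. When the data have true mean $\btheta^0$,
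the one-step predictive risk and its Ces\`aro average are
$$\Ksc_i\equiv E\Big[\KL\Big\{N(\btheta^0,\sigma^2\bI_d)\,\Big\Vert\,
\pDens(\by_{i+1}|\by_1,\ldots,\by_i)\Big\}\Big]
\quad\mbox{and}\quad R_n\equiv\frac1n\sum_{i=0}^{n-1}\Ksc_i.$$
Our results are expressed through
$$T\equiv\frac{n\tau^2}{\sigma^2},\qquad t\equiv T\sqrt d,\qquad
\rho\equiv\frac{n\Vert\btheta^0\Vert^2}{d\sigma^2},\qquad r\equiv\rho+\frac1{\sqrt d}.$$
Here $T$ is the squared prior scale in standard error units and $\rho$ is the
signal-to-noise ratio per coordinate. For $Z\sim N(0,1)$ and $\omega\ge0$ define
$$\Psi(A,B,\omega)\equiv E\{\min(B,A+\omega Z)\}.$$
This is $\min(A,B)$ if $\omega=0$. Otherwise it equals
$A\Phi(\Delta)+B\Phi(-\Delta)-\omega\phi(\Delta)$ with $\Delta\equiv(B-A)/\omega$.

\begin{result}\label{res:main}
For model (\ref{eq:model}) let
\begin{align*}
A&\equiv\frac d2\log(1+\rho)+\log\left\{\frac{(T+r)\sqrt{d\,r}}{(1+r)\sqrt T}\right\}
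-I(d=1)\log\log\left(e+\frac Tr\right),\\
B&\equiv\frac{d\rho}2+\frac12\log(1+t)\qquad\mbox{and}\qquad
\omega\equiv\frac{\rho}{1+\rho}\sqrt{\frac{d(1+2\rho)}2}.
\end{align*}
Then, for all $n\ge1$, $d\ge1$, $\sigma>0$, $\tau>0$ and $\btheta^0\in\real^d$,
$$\big|nR_n-\Psi(A,B,\omega)\big|\le C.$$
If $t\ge1$ then also $|nR_n-A|\le C$.
\end{result}
\noindent
Section \ref{sec:S1} of the supplement contains the proof.

Although the prior is continuous, its risk is that of a spike and a slab. The quantity
$B$ is the cost of treating the group as null, and $A$ is the cost of treating it as
signal. The first term of $A$ is the cumulative risk of the best
$N(\bzero,c\bI_d)$ prior, whose choice requires knowledge of $\Vert\btheta^0\Vert$.
The remaining terms are the price of learning the scale. The data select the cheaper
of the two descriptions, and $\omega$ measures the noise in that selection.

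The last effect cannot be ignored. Fix $d$, let $t\to0$ and choose $\rho$ so that
$A=B$. Then $\omega^2\sim d\rho\sim\log(1/t)$, and Result \ref{res:main} shows that
$nR_n$ lies below $\min(A,B)$ by about $\{\log(1/t)/(2\pi)\}^{1/2}$.

The proof uses just one property of the Half-Cauchy distribution. Let $\lambda$ in
(\ref{eq:model}) have any distribution for which $s\equiv T\lambda^2$ has a positive
density function $g$ on $(0,\infty)$, and put $q(s)\equiv s\,g(s)$. For some $K>0$ we
require that
\begin{equation}
|\log q(s)-\log q(s')|\le K|\log s-\log s'|\quad\mbox{for all $s,s'>0$}.
\label{eq:lip}
\end{equation}
This condition does not depend on $T$.

\begin{result}\label{res:gen}
Assume (\ref{eq:lip}), let $\omega$ be as in Result \ref{res:main}, and put
\begin{align*}
A^*&\equiv-\log\int_{1/\sqrt d}^\infty
\exp\left[-\frac d2\left\{\log(1+s)+\frac{1+\rho}{1+s}-1\right\}\right]g(s)\,ds,\\
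B^*&\equiv\frac{d\rho}2-\log P(\lambda^2\le1/t).
\end{align*}
The following hold for all $n$, $\sigma$, $\tau$ and $\btheta^0$.
\begin{itemize}
\item[(a)] For every $d$, $\ |nR_n-\Psi(A^*,B^*,\omega)|\le C_K$.
\item[(b)] If $d>2K$ then
$\ \displaystyle\left|A^*-\frac d2\log(1+\rho)
-\log\left\{\frac{\sqrt d}{(1+r)g(r)}\right\}\right|\le C_K$.
\item[(c)] If $d>2K$ and $\btheta^0=\bzero$ then
$\ |nR_n+\log P(\lambda^2\le1/t)|\le C_K$.
\end{itemize}
\end{result}
\noindent
Result \ref{res:gen} is also proved in Section \ref{sec:S1}.

If $\lambda^2$ has density function proportional to $x^{\alpha-1}(1+x)^{-\alpha-\beta}$,
as in Armagan \textit{et al.} (2011), then (\ref{eq:lip}) holds with
$K=\max(\alpha,\beta)$. The horseshoe has $K=\frac12$. Multiplying $s$ by an
independent positive variable $V$ replaces $q(s)$ by $E\{q(s/V)\}$, which preserves
(\ref{eq:lip}) with the same $K$. Hence Result \ref{res:gen} applies with an absolute
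constant to the grouped version of the horseshoe+ prior (Bhadra \textit{et al.}, 2017),
and to model (\ref{eq:model}) with an arbitrary proper hyperprior on $\tau$.

\section{Statistical Properties}\label{sec:prop}

From here on the model is (\ref{eq:model}), with its Half-Cauchy mixing distribution.

\subsection{Risk Convergence Rates}

\begin{result}\label{res:rates}
If $\btheta^0=\bzero$ then, for all $n$, $d$, $\sigma$ and $\tau$,
$$\left|nR_n-\frac12\log\left(1+\frac{n\tau^2\sqrt d}{\sigma^2}\right)
+I(d=1)\log\log\left(e+\frac{n\tau^2}{\sigma^2}\right)\right|\le C.$$
If $\btheta^0\ne\bzero$ then $nR_n=\frac d2\log n+O(1)$ as $n\to\infty$ with all else
fixed. In particular, every inequality in (\ref{eq:HW}) is an equality.
\end{result}

The derivation is in Section \ref{sec:S2}. The bounds (\ref{eq:HW}) came from the
prior mass inequality of Barron (1987). We show in Section \ref{sec:S2} that, at the
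origin and for $d\ge2$, this inequality cannot give less than $\frac12\log(Td)-C$ for
any choice of neighbourhood radius. For $t\ge1$ the true value is within $C$ of
$\frac12\log(T\sqrt d)$. So that method does not give the correct dependence on $d$.

\subsection{Approximation with Vanishing Error}

For $d\ge2$ the bounded error in Result \ref{res:main} can be made to vanish, at the
cost of two special functions. Let $\oneFone$ be the confluent hypergeometric function,
let $E_\nu(u)\equiv\int_1^\infty e^{-ux}x^{-\nu}\,dx$, and define
\begin{align*}
\ell_d(u)&\equiv\tfrac12(d-1)\,e^uE_{(d+1)/2}(u),\\
H_d(\rho)&\equiv\log\left\{\frac{\sqrt\pi\,\Gamma(d/2)}{\Gamma\big((d-1)/2\big)}\right\}
-\frac d2-E\left\{\log\oneFone\left(\frac{d-1}2,\frac d2,
-\frac{\chi_d^2(d\rho)}2\right)\right\}.
\end{align*}

\begin{result}\label{res:fine}
For all $d\ge2$, all $\btheta^0\in\real^d$ and all $n,\sigma,\tau$ such that $t\ge1$,
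$$\left|nR_n-\frac12\log T-H_d(\rho)
+\log\ell_d\left(\frac{\Vert\btheta^0\Vert^2}{2\tau^2}\right)\right|
\le\frac C{\sqrt t}=\frac{C\sigma}{\tau\,n^{1/2}d^{1/4}}.$$
\end{result}

This is derived in Section \ref{sec:S3}. Since $\ell_d(0)=1$, the remainder on the
first line of (\ref{eq:HW}) converges to $H_d(0)-\log\sigma$ when $d\ge2$. The same
expression covers weak signals and fixed non-zero means, with an error that is uniform
over both and over the dimension.

\subsection{Super-Efficiency Without Averaging}

Result \ref{res:rates} confirms that the iterated logarithm is confined to $d=1$.
However, the regular rate in dimension $d$ is $\frac d2\log n$, so for $d\ge2$ the
origin improves the \emph{leading} term by a factor of $d$. This gain is present at
each sample size. Write $\widehat{\btheta}\equiv E(\btheta|\by_1,\ldots,\by_n)$ and
$Q_n\equiv nE\Vert\widehat{\btheta}-\btheta^0\Vert^2/\sigma^2$.

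\begin{result}\label{res:super}
(a) If $\btheta^0=\bzero$ then, for all $n$, $d$, $\sigma$ and $\tau$,
$$Q_n=E\left\{E\left(\frac{1-\lambda^2}{1+\lambda^2}\,\Big|\,\by_1,\ldots,\by_n\right)\right\}<1
\quad\mbox{and}\quad\Ksc_n<\frac12\log\left(1+\frac1n\right).$$
Moreover $Q_n\to1$ and $2n\Ksc_n\to1$ as $n\to\infty$ with all else fixed.

\noindent
(b) If $t\ge1$ then, for all $d$ and $\btheta^0$,
$$\left|Q_n-\frac{d\rho}{1+\rho}\right|\le C\quad\mbox{and}\quad
\left|\Ksc_n-\frac d2\log\left\{1+\frac{\rho}{n(1+\rho)}\right\}\right|\le\frac Cn.$$
\end{result}

The proof is in Section \ref{sec:S4}. The flat prior has $Q_n=d$ and
$\Ksc_n=\frac d2\log(1+1/n)$. Thus, in the usual sense of the term, the Grouped Horseshoe
estimator is super-efficient for every $d\ge2$, and more strongly so than in the scalar
case. The main terms in part (b) are the risks of the oracle prior
$N(\bzero,\Vert\btheta^0\Vert^2\bI_d/d)$. Oracle inequalities of this type are known
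for the James-Stein estimator (Donoho \& Johnstone, 1995) and for empirical Bayes
predictive densities (Xu \& Zhou, 2011).

\subsection{Comparison with the Minimax Risk}

Let $R_n^\star(b)$ be the infimum, over all sequences of predictive densities, of the
largest Ces\`aro-average risk on the ball $\Vert\btheta^0\Vert\le b$. The competing
procedures may depend on $b$.

\begin{result}\label{res:minimax}
For all $n$, $d$, $\sigma$, $\tau$ and $b>0$, with $\rho$ and $r$ evaluated at
$\Vert\btheta^0\Vert=b$,
$$nR_n^\star(b)\ge\tfrac d2\log(1+\rho)-\tfrac12\log d-C$$
and
$$\max_{\Vert\btheta^0\Vert\le b}nR_n\le nR_n^\star(b)+\log d+\tfrac12|\log(T/r)|+C.$$
\end{result}

Section \ref{sec:S5} gives the derivation. The first inequality is the classical
entropy power bound of Shannon (1948). As $n\to\infty$ we have $T/r\to d\tau^2/b^2$, so
the excess over the minimax cumulative risk stays bounded in $n$ and is logarithmic in $d$.

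\section{Conclusions}\label{sec:conc}

The cumulative risk of the Grouped Horseshoe prior is given, up to an absolute constant,
by one expression over the whole range of its parameters. It shows the prior acting
as a spike and a slab, with the boundary at $\lambda^2=\sigma^2/(n\tau^2\sqrt d)$. When
$\tau$ is fixed, cumulative risks add over independent groups, so the expression also
applies group by group.

We have not evaluated the constants numerically, and Result \ref{res:main} does not give
relative accuracy when $nR_n$ is small. Our arguments also use a known, spherical error
covariance matrix. Unknown variances and non-orthogonal designs are not covered.

\section*{References}

\bib Armagan, A., Dunson, D.B. \& Clyde, M. (2011). Generalized beta mixtures of
Gaussians. \textit{Advances in Neural Information Processing Systems}, \textbf{24}.

\bib Barron, A.R. (1987). Are Bayes rules consistent in information? In
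\textit{Open Problems in Communication and Computation}, pp. 85--91. New York: Springer.

\bib Bhadra, A., Datta, J., Polson, N.G. \& Willard, B. (2017). The horseshoe+ estimator
of ultra-sparse signals. \textit{Bayesian Analysis}, \textbf{12}, 1105--1131.

\bib Carvalho, C.M., Polson, N.G. \& Scott, J.G. (2010). The horseshoe estimator for
sparse signals. \textit{Biometrika}, \textbf{97}, 465--480.

\bib Clarke, B.S. \& Barron, A.R. (1990). Information-theoretic asymptotics of Bayes
methods. \textit{IEEE Transactions on Information Theory}, \textbf{36}, 453--471.

\bib Donoho, D.L. \& Johnstone, I.M. (1995). Adapting to unknown smoothness via wavelet
shrinkage. \textit{Journal of the American Statistical Association}, \textbf{90}, 1200--1224.

\bib Han, D. (2026). Higher-order risk comparisons of oracle-calibrated global-local
priors. arXiv:2610.24352.

\bib He, V.X. \& Wand, M.P. (2024). The Grouped Horseshoe distribution and its
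statistical properties. arXiv:2407.11423.

\bib Maruyama, Y. \& Matsuda, T. (2024). Minimaxity under the half-Cauchy prior.
arXiv:2406.08892.

\bib Polson, N.G. \& Scott, J.G. (2012). On the half-Cauchy prior for a global scale
parameter. \textit{Bayesian Analysis}, \textbf{7}, 887--902.

\bib Polson, N., Sokolov, V. \& Zantedeschi, D. (2026). Horseshoe priors and MDP.
arXiv:2604.01266.

\bib Shannon, C.E. (1948). A mathematical theory of communication.
\textit{Bell System Technical Journal}, \textbf{27}, 379--423, 623--656.

\bib Watanabe, S. (2009). \textit{Algebraic Geometry and Statistical Learning Theory}.
Cambridge University Press.

\bib Watanabe, S. \& Amari, S. (2003). Learning coefficients of layered models when the
true distribution mismatches the singularities. \textit{Neural Computation},
\textbf{15}, 1013--1033.

\bib Xu, X. \& Zhou, D. (2011). Empirical Bayes predictive densities for high-dimensional
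normal models. \textit{Journal of Multivariate Analysis}, \textbf{102}, 1417--1428.

\bib Xu, Z., Schmidt, D.F., Makalic, E., Qian, G. \& Hopper, J.L. (2016). Bayesian grouped
horseshoe regression with application to additive models. In \textit{AI 2016: Advances in
Artificial Intelligence}, pp. 229--240. Cham: Springer.

\bib Zhai, P.S. \& Ro\v{c}kov\'a, V. (2026). Horseshoe predictive inference.
arXiv:2604.16661.

\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\setcounter{section}{0}

\centerline{\Large Supplement for:}
\vskip3mm
\centerline{\Large\bf The Risk of the Grouped Horseshoe Prior}
\vskip2mm
\centerline{\Large\bf in Every Dimension and at Every Sample Size}
\vskip5mm

\noindent
In this supplement $c$ and $C$ are positive constants that depend only on $K$, so they
are absolute for the horseshoe. Unless a limit is specified, $O(1)$ means bounded in
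absolute value by such a constant. We write $a\asymp b$ if $c\le a/b\le C$.

\section{Derivation of Results \ref{res:main} and \ref{res:gen}}\label{sec:S1}

We split the marginal likelihood into a spike part and a slab part, and show that the
logarithm of the slab part is nearly linear in the squared norm of the data. Splitting a
predictive risk in this way is in the spirit of Mukherjee \& Johnstone (2015) and Zhai \&
Ro\v{c}kov\'a (2026). Result \ref{res:gen} is proved first.

\subsection{Reduction to a Scalar Statistic}

Put
$$\eps\equiv d^{-1/2},\quad v\equiv1+\rho,\quad\bmu\equiv\sqrt n\,\btheta^0/\sigma,\quad
\bX\equiv\sqrt n\,\bar{\by}/\sigma=\bmu+\bZ,\quad W\equiv\Vert\bX\Vert^2/d,$$
where $\bZ\sim N(\bzero,\bI_d)$. Note that $\Vert\bmu\Vert^2=d\rho$. Under the Bayesian
model $\bX|s\sim N\big(\bzero,(1+s)\bI_d\big)$. Hence the marginal density function
$m(\bx)$ of $\bX$ is the $N(\bzero,\bI_d)$ density function multiplied by
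$L(\Vert\bx\Vert^2/d)$, where
$$L(w)\equiv\int_0^\infty e^{\Lambda(s,w)}g(s)\,ds\quad\mbox{and}\quad
\Lambda(s,w)\equiv\frac d2\left\{\frac{ws}{1+s}-\log(1+s)\right\}.$$
By the chain rule, $nR_n$ is the Kullback-Leibler divergence between the true and the
marginal distributions of $(\by_1,\ldots,\by_n)$. Since $\bX$ is sufficient,
\begin{equation}
nR_n=\KL\{N(\bmu,\bI_d)\Vert m\}=\tfrac12d\rho-E\{\log L(W)\}.
\label{eq:red}
\end{equation}

Write $L=L_0+L_1$, where $L_0$ and $L_1$ are the integrals over $(0,\eps]$ and
$(\eps,\infty)$, and let $\Pi_0\equiv\int_0^\eps g(s)\,ds$. Then
\begin{equation}
B^*=\tfrac12d\rho-\log\Pi_0\quad\mbox{and}\quad A^*=\tfrac12d\rho-\log L_1(v).
\label{eq:AB}
\end{equation}
We also use $\kappa\equiv1/(1+s)$, $\bar w\equiv\max(w,1)$ and $z\equiv\sqrt d(w-1)$.
Expectation over $s$ under the posterior density function $e^{\Lambda(s,w)}g(s)/L(w)$ is
denoted by $E_w$, and $E_w^1$ is this expectation conditional on $s>\eps$.

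\begin{lemma}\label{lem:W}
Let $U\equiv W/v$. Then $E(U)=1$, $\Var(U)=2(1+2\rho)/(dv^2)\le\min\{2/d,\,4/(dv)\}$ and
$$E(U-1-\log U)\le2/d,\qquad E|\log U|\le4\eps,\qquad E\{\sqrt d\,(W-1)_-\}\le\sqrt2.$$
\end{lemma}

\begin{proof}
The mean and variance are those of $\chi^2_d(d\rho)/(dv)$. For $\alpha>0$, the inequality
$\log(1+x)\le x$ with $x=2\alpha\rho/(1+2\alpha)$ gives
$$E\big(e^{-\alpha\Vert\bX\Vert^2}\big)
=(1+2\alpha)^{-d/2}\exp\left(-\frac{d\rho\alpha}{1+2\alpha}\right)
\le(1+2\alpha v)^{-d/2}=E\big(e^{-\alpha v\chi^2_d(0)}\big).$$
Since $\log x=\int_0^\infty(e^{-\alpha}-e^{-\alpha x})\,d\alpha/\alpha$, it follows that
$$E(\log U)\ge E[\log\{\chi^2_d(0)/d\}]=\mbox{digamma}(d/2)-\log(d/2)\ge-2/d.$$
This is the first bound. The other two follow from $E|U-1|\le\sqrt2\,\eps$, together with
$|\log U|\le|U-1|+(U-1-\log U)$ and $(W-1)_-\le|U-1|$.
\end{proof}

\subsection{The Spike}

Lemmas \ref{lem:spike} and \ref{lem:slab} use only (\ref{eq:lip}) and finiteness of $L$.
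They therefore hold for improper $g$ as well, which is needed in Section \ref{sec:S3}.

\begin{lemma}\label{lem:spike}
For all $w\ge0$,
$$\big|\log L(w)-\max\{\log\Pi_0,\log L_1(w)\}\big|\le C+\tfrac12z_-.$$
If $\Pi_0\le4q(\eps)$ then also $L_0(w)/L_1(w)\le C\exp(-\frac1{12}z_++\frac32z_-)$.
\end{lemma}

\begin{proof}
Since $0\le\log(1+s)-s/(1+s)\le s^2/2$,
$$\frac{zs}{2\eps(1+s)}-\frac{s^2}{4\eps^2}\le\Lambda(s,w)\le\frac{zs}{2\eps(1+s)}.$$
Integration over $(0,\eps]$ gives
\begin{equation}
\Pi_0\exp(-\tfrac14-\tfrac12z_-)\le L_0(w)\le\Pi_0\exp\{z_+/(2+2\eps)\}.
\label{eq:L0}
\end{equation}
On $[2\eps,3\eps]$ we have $g(s)\ge3^{-K}q(\eps)/s$. Integration over this interval gives
\begin{equation}
L_1(w)\ge c\,q(\eps)\exp\{z_+/(1+2\eps)-\tfrac32z_-\}.
\label{eq:L1}
\end{equation}
Because $\eps\le1$, we have $1/(1+2\eps)-1/(2+2\eps)\ge\frac1{12}$. The second assertion
follows.

For the first assertion, the lower bound on $\log L$ follows from (\ref{eq:L0}) and
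$L\ge L_1$. For the upper bound it suffices to show that $L_0\le C(\Pi_0+L_1)$. If $z\le1$
this follows from (\ref{eq:L0}). If $z>1$ then $\Lambda\le\frac12$ on $(0,\eps/z]$ and
$q(s)\le z^Kq(\eps)$ on $[\eps/z,\eps]$. Hence, by (\ref{eq:L1}),
$$L_0\le e^{1/2}\Pi_0+q(\eps)z^K\log(z)\,e^{z/(2+2\eps)}
\le e^{1/2}\Pi_0+Cz^K\log(z)\,e^{-z/12}L_1.$$
The coefficient of $L_1$ is bounded for $z>1$.
\end{proof}

\subsection{The Slab}

Change variable to $u\equiv\log(1+s)$, so that $g(s)\,ds=f(u)\,du$ with
$f(u)\equiv q(s)(1+s)/s$. Let $u_0\equiv\log(1+\eps)\le\eps$ and $M\equiv2K+1$. By
(\ref{eq:lip}), $\log f$ is absolutely continuous on $[u_0,\infty)$ and, almost everywhere
there,
\begin{equation}
|(\log f)'(u)|\le K(1+s)/s+1/s\le M\sqrt d.
\label{eq:flip}
\end{equation}

\begin{lemma}\label{lem:slab}
For all $w\ge0$, $E_w^1|\bar w\kappa-1|\le C\eps$. If $\Pi_0\le4q(\eps)$ then also
$E_w|\bar w\kappa-1|\le C\eps$.
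\end{lemma}

\begin{proof}
First let $w\ge1$ and put $\eta(u)\equiv we^{-u}-1=w\kappa-1$. Under $E_w^1$ the variable
$u$ has density function $p(u)\propto\exp\{-\frac d2(u+we^{-u})\}f(u)$ on $[u_0,\infty)$,
and
$$(\log p)'=\tfrac d2\eta+(\log f)'.$$
On $[u_0,u_0+\eps]$ we have $\eta\ge-u\ge-2\eps$, so that $(\log p)'\ge-(M+1)\sqrt d$.
As $p$ integrates to at most $1$ over this interval, $\eps\,p(u_0)\le e^{M+1}$.

The function $\eta p$ and its derivative are integrable, so $\eta p$ vanishes at infinity.
Using $\eta'=-(1+\eta)$, integration of $(\eta p)'$ over $[u_0,\infty)$ gives
$$\tfrac d2E_w^1(\eta^2)=-\eta(u_0)p(u_0)+1+E_w^1(\eta)-E_w^1\{\eta\,(\log f)'\}.$$
Here $-\eta(u_0)=1-w/(1+\eps)\le\eps$. By (\ref{eq:flip}) and the Cauchy-Schwarz inequality,
$x\equiv\{d\,E_w^1(\eta^2)\}^{1/2}$ therefore satisfies
$$\tfrac12x^2\le e^{M+1}+1+(M+1)x.$$
Thus $x\le C$, which proves the first assertion for $w\ge1$.

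Next, $E_w^1(\kappa)$ is decreasing in $w$, since its derivative is $-d/2$ times the
variance of $\kappa$. So for $w<1$ we have
$E_w^1|\kappa-1|=1-E_w^1(\kappa)\le1-E_1^1(\kappa)\le C\eps$.

Finally suppose that $\Pi_0\le4q(\eps)$. By Lemma \ref{lem:spike} the event $s\le\eps$ has
posterior probability at most $Ce^{-z_+/12}$. On this event
$|\bar w\kappa-1|\le(\bar w-1)+(1-\kappa)\le\eps(z_++1)$. Its contribution to
$E_w|\bar w\kappa-1|$ is therefore at most $C\eps$.
\end{proof}

\subsection{Linearization and Normal Approximation}

Define
$$G(w)\equiv\log L_1(w)-\log L_1(v)-\frac{d\rho}{2v}(w-v).$$
Then $G(v)=0$ and $G'(w)=\frac d2\{1/v-E_w^1(\kappa)\}$. By Lemma \ref{lem:slab}, and since
$v\ge1$,
$$|G'(w)|\le\frac d2\left|\frac1v-\frac1{\bar w}\right|+\frac{C\sqrt d}{\bar w}
\le\frac d2\left|\frac1v-\frac1w\right|+\frac{C\sqrt d}w.$$
Integrating from $v$ to $W$ and applying Lemma \ref{lem:W} gives
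\begin{equation}
E|G(W)|\le\tfrac d2E(U-1-\log U)+C\sqrt d\,E|\log U|\le C.
\label{eq:G}
\end{equation}
Combining (\ref{eq:G}) with Lemmas \ref{lem:W} and \ref{lem:spike}, we obtain
\begin{equation}
E\{\log L(W)\}=E\{\varphi(\Vert\bX\Vert^2-dv)\}+O(1),\quad
\varphi(x)\equiv\max\Big\{\log\Pi_0,\ \log L_1(v)+\frac{\rho x}{2v}\Big\}.
\label{eq:lin}
\end{equation}
The function $\varphi$ is $1$-Lipschitz.

We now use the mean central limit theorem (Goldstein, 2010). It states that if $S$ is a
sum of $d$ independent copies of a variable $Y$ with mean zero and variance $\varsigma^2$,
and $\psi$ is $1$-Lipschitz, then
$$\big|E\{\psi(S)\}-E\{\psi(\varsigma\sqrt d\,Z)\}\big|\le E|Y|^3/\varsigma^2.$$
After a rotation,
$$\Vert\bX\Vert^2-dv=2\sqrt{d\rho}\,Z_1+\sum_{i=1}^d(Z_i^2-1).$$
Replacing $Z_1^2$ in the sum by an independent copy changes the expectation in
(\ref{eq:lin}) by at most $2$. The sum is then independent of $Z_1$. Conditionally on $Z_1$,
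it may be replaced by an independent $N(0,2d)$ variable at a cost of at most
$E|Z^2-1|^3/2$. The argument of $\varphi$ is now $N(0,4d\rho+2d)$, and
$\rho(4d\rho+2d)^{1/2}/(2v)=\omega$. Therefore
$$E\{\log L(W)\}=E[\max\{\log\Pi_0,\ \log L_1(v)+\omega Z\}]+O(1).$$
In view of (\ref{eq:red}), (\ref{eq:AB}) and the symmetry of $Z$, this is Result
\ref{res:gen}(a).

If $\Pi_0\le4q(\eps)$ then Lemma \ref{lem:spike} gives
$0\le\log L-\log L_1\le C+\frac32z_-$. Since $E(W)=v$, it follows from (\ref{eq:G}) and
Lemma \ref{lem:W} that
\begin{equation}
nR_n=A^*+O(1)\quad\mbox{whenever}\quad\Pi_0\le4q(\eps).
\label{eq:slabonly}
\end{equation}

\subsection{Evaluation of the Slab Integral}

Put $\xi\equiv u-\log v$ and $j(\xi)\equiv\xi+e^{-\xi}-1\ge0$. Then
$$A^*=\tfrac d2\log v-\log J,\quad\mbox{where}\quad
J\equiv\int_{u_0}^\infty e^{-d\,j(\xi)/2}f(u)\,du.$$
Let $u_*\equiv\log(1+r)\ge u_0$, which corresponds to
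$\xi_*\equiv\log(1+\eps/v)\in(0,\eps]$. As $f(u_*)=(1+r)g(r)$, Result \ref{res:gen}(b)
says that $J\asymp\eps f(u_*)$ when $d>2K$.

\casehead{The Lower Bound}

On $[u_*,u_*+\eps]$ we have $0\le\xi\le2\eps$ and so $j(\xi)\le\xi^2/2\le2\eps^2$. Also
$f(u)\ge e^{-M}f(u_*)$ there, by (\ref{eq:flip}). Hence $J\ge e^{-M-1}\eps f(u_*)$.

\casehead{The Upper Bound}

For $u_0\le u\le u_*$, (\ref{eq:flip}) gives $f(u)\le f(u_*)e^{M(1+\sqrt d\,\xi_-)}$, and
$j(\xi)\ge\xi_-^2/2$. This range therefore contributes at most
$$e^Mf(u_*)\left\{\eps+\int_0^\infty e^{-dx^2/4+M\sqrt d\,x}\,dx\right\}\le C\eps f(u_*).$$
For $u\ge u_*$ we have $(1+s)/s\le(1+r)/r\le2\sqrt d$ and
$$\frac sr=1+\frac{1+r}r\big(e^{u-u_*}-1\big)\le1+2\sqrt d\,(e^\xi-1)
\le e^\xi(1+2\sqrt d\,\xi).$$
By (\ref{eq:lip}), $f(u)\le f(u_*)(s/r)^K$. So this range contributes at most
\begin{equation}
f(u_*)\int_0^\infty\exp\{-\tfrac d2j(\xi)+K\xi\}(1+2\sqrt d\,\xi)^K\,d\xi.
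\label{eq:upper}
\end{equation}
Define $\delta>0$ by $1-2\delta=2K/(\lfloor2K\rfloor+1)$. Since $d$ is an integer exceeding
$2K$, we have $K\le(1-2\delta)d/2$. For $\xi\ge1/\delta$ we have
$j(\xi)\ge(1-\delta)\xi$, so the exponent in (\ref{eq:upper}) is at most
$-\delta\sqrt d\,\xi/2$. For $0\le\xi\le1/\delta$ we have $j(\xi)\ge e^{-1/\delta}\xi^2/2$,
so the exponent is at most $K/\delta-cd\xi^2$. The substitution $x=\sqrt d\,\xi$ now bounds
(\ref{eq:upper}) by $C\eps f(u_*)$. This proves Result \ref{res:gen}(b).

\casehead{The Origin}

When $\rho=0$ we have $\omega=0$ and $r=\eps$, and part (b) gives $A^*=-\log q(\eps)+O(1)$.
By (\ref{eq:lip}),
$$\Pi_0\ge q(\eps)\int_0^\eps(s/\eps)^K\,ds/s=q(\eps)/K.$$
Hence $B^*\le A^*+C$, and Result \ref{res:gen}(c) follows from part (a).

\subsection{Specialization to the Horseshoe}

For the horseshoe,
\begin{equation}
g(s)=\frac{\sqrt T}{\pi\sqrt s\,(T+s)},\qquad K=\tfrac12,\qquad
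\Pi_0=\frac2\pi\arctan(t^{-1/2})\asymp(1+t)^{-1/2}.
\label{eq:hs}
\end{equation}
Thus $B^*=B+O(1)$. Also $q(\eps)=\sqrt t/\{\pi(1+t)\}$, so that
\begin{equation}
\Pi_0\le2/(\pi\sqrt t)\le4q(\eps)\quad\mbox{when $t\ge1$}.
\label{eq:tge1}
\end{equation}
Changing $A$ and $B$ by $O(1)$ changes $\Psi(A,B,\omega)$ by $O(1)$. By Result
\ref{res:gen}(a), (\ref{eq:slabonly}) and (\ref{eq:tge1}), both assertions of Result
\ref{res:main} therefore follow once we show that $A^*=A+O(1)$.

\casehead{The $d\ge2$ Case}

This is Result \ref{res:gen}(b) with $g$ as in (\ref{eq:hs}).

\casehead{The $d=1$ Case}

Here $\eps=1$ and $r=v\ge1$. Since $1+s\asymp s$ for $s\ge1$,
$$J\asymp\sqrt{rT}\int_1^\infty\frac{\exp\{-r/(2+2s)\}}{s(T+s)}\,ds.$$
On $s\ge r$ the exponential factor lies in $[e^{-1/2},1]$, and
$\int_r^\infty\{s(T+s)\}^{-1}ds=T^{-1}\log(1+T/r)$. On $1\le s\le r$ we have
$1/(T+s)\le r/\{s(T+r)\}$, so the integral over this range is at most
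$$\frac1{T+r}\int_0^\infty\frac r{s^2}e^{-r/(4s)}\,ds=\frac4{T+r}\le\frac4T\log(1+T/r).$$
Using $(1+1/x)\log(1+x)\asymp\log(e+x)$ for $x>0$, and $r\asymp1+r$, we get
$$J\asymp\sqrt{r/T}\,\log(1+T/r)\asymp\frac{(1+r)\sqrt T}{(T+r)\sqrt r}\log(e+T/r).$$
Hence $A^*=A+O(1)$.

\section{Derivation of Result \ref{res:rates}}\label{sec:S2}

If $\btheta^0=\bzero$ then $\omega=0$, $T/r=t$, $B=\frac12\log(1+t)$ and
$$A=\log\{(1+t)/\sqrt t\}-\log(1+\eps)-I(d=1)\log\log(e+t).$$
For $t\ge1$ the first term is $\frac12\log(1+t)+O(1)$, and the claim follows from
$nR_n=A+O(1)$. For $t<1$ we have $A\ge-C$ and $0\le B\le C$. Then $\min(A,B)$ and the claimed
expression are both $O(1)$.

If $\btheta^0\ne\bzero$ is fixed then $T/n$, $\rho/n$ and $r/n$ have positive limits. So
$t\ge1$ eventually, and $A-\frac d2\log n$ converges. This proves Result \ref{res:rates}.

We also verify the remark that follows it. At the origin, the inequality of Barron (1987)
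reads
$$nR_n\le\tfrac12x^2-\log P(\sqrt T\lambda\Vert\bZ\Vert\le x)\quad\mbox{for any $x>0$},$$
with $\lambda$ and $\bZ$ independent. The Half-Cauchy density function is at most $2/\pi$.
So for $d\ge2$ the probability is at most
$2xE(\Vert\bZ\Vert^{-1})/(\pi\sqrt T)\le Cx/\sqrt{Td}$. As $\frac12x^2-\log x\ge\frac12$, the
right-hand side is at least $\frac12\log(Td)-C$.

\section{Derivation of Result \ref{res:fine}}\label{sec:S3}

Let $a\equiv(d-1)/2\ge\frac12$. We compare $g$ with the improper mixing density function
$g^\circ(s)\equiv1/(\pi\sqrt{Ts})$. It satisfies (\ref{eq:lip}) with $K=\frac12$, and has
$\Pi_0=2q(\eps)$ and finite $L$. Together with (\ref{eq:tge1}), this shows that the second
part of Lemma \ref{lem:slab} applies to both $g$ and $g^\circ$.

\subsection{Comparison of the Marginal Density Functions}

The substitution $\kappa=1/(1+s)$ shows that the marginal density function under $g^\circ$ is
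$$m^\circ(\bx)=\frac{(2\pi)^{-d/2}}{\pi\sqrt T}
\int_0^1\frac{\kappa^{a-1}e^{-\kappa\Vert\bx\Vert^2/2}}{\sqrt{1-\kappa}}\,d\kappa
=\frac{(2\pi)^{-d/2}\,\Gamma(a)}{\sqrt{\pi T}\,\Gamma(d/2)}\,
\oneFone\left(a,\frac d2,-\frac{\Vert\bx\Vert^2}2\right).$$
Since $nR_n=-\frac d2\log(2\pi e)-E\{\log m(\bX)\}$, we have
\begin{equation}
nR_n=\tfrac12\log T+H_d(\rho)-E[\log\{m(\bX)/m^\circ(\bX)\}].
\label{eq:cmp}
\end{equation}
Let $\bmu'\equiv\sqrt n\,\btheta/\sigma$ be the rescaled parameter. Its prior density function
under $g^\circ$ is $\Gamma(a)(2\pi^{d+2}T)^{-1/2}\Vert\bmu'\Vert^{1-d}$. Result 1 of He \& Wand
(2024) states that the standard Grouped Horseshoe density function is
$\Gamma(a)(2\pi^{d+2})^{-1/2}\Vert\bx\Vert^{1-d}\ell_d(\Vert\bx\Vert^2/2)$. So the ratio of the two
prior density functions of $\bmu'$ is $\exp\{F(\Vert\bmu'\Vert)\}$, where
$F(x)\equiv\log\ell_d\big(x^2/(2T)\big)$. Writing $E^\circ$ for posterior expectation under
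$g^\circ$, we have
$$m(\bx)/m^\circ(\bx)=E^\circ(e^F|\bx)=1/E(e^{-F}|\bx).$$
Jensen's inequality then gives
\begin{equation}
E^\circ\{F(\Vert\bmu'\Vert)|\bx\}\le\log\{m(\bx)/m^\circ(\bx)\}\le E\{F(\Vert\bmu'\Vert)|\bx\}.
\label{eq:sand}
\end{equation}

\subsection{A Lipschitz Bound}

Let $Y$ have the Gamma distribution with shape $a+1$ and unit scale. Then
$$\ell_d(u)=a\int_0^\infty e^{-ux}(1+x)^{-a-1}\,dx=aE\{(Y+u)^{-1}\}\ge\frac a{a+1+u}.$$
Using $u^{3/2}Y^{1/2}\le(Y+u)^2$, we obtain for $u>0$
$$\frac{\sqrt u\,|\ell_d'(u)|}{\ell_d(u)}\le(a+1+u)\sqrt u\,E\{(Y+u)^{-2}\}
\le(a+1)\sqrt u\,E\{(Y+u)^{-2}\}+E(Y^{-1/2}).$$
Here $E(Y^{-1/2})=\Gamma(a+\frac12)/\Gamma(a+1)\le a^{-1/2}$. If $d\ge3$ then
$$\sqrt u\,E\{(Y+u)^{-2}\}\le E(Y^{-3/2})\le a^{-1/2}/(a-\tfrac12).$$
If $d=2$ then
$$\sqrt u\,E\{(Y+u)^{-2}\}\le\frac{\sqrt u}{\Gamma(3/2)}
\int_0^\infty\frac{\sqrt y}{(y+u)^2}\,dy=\sqrt\pi.$$
In both cases $\sqrt u\,|\ell_d'(u)|/\ell_d(u)\le5a^{-1/2}$. By the chain rule,
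\begin{equation}
|F'(x)|\le5\sqrt{2/(aT)}\le C/\sqrt{dT}.
\label{eq:Flip}
\end{equation}

\subsection{Posterior Concentration of the Norm}

The following applies to either prior, with expectations taken over both $\bX$ and the
posterior distribution. Given $\bX$ and $\kappa$, the distribution of $\bmu'$ is
$N\big((1-\kappa)\bX,(1-\kappa)\bI_d\big)$. Hence $\Vert\bmu'\Vert^2$ has conditional mean
$d\,\Xi(\kappa)$, where $\Xi(\kappa)\equiv(1-\kappa)^2W+1-\kappa$. By the Gaussian Poincar\'e
inequality, $\Vert\bmu'\Vert$ has conditional variance at most $1$. Its conditional mean is
therefore within $1$ of $\sqrt{d\,\Xi(\kappa)}$, and
$$E\big|\Vert\bmu'\Vert-\sqrt{d\,\Xi(\kappa)}\big|\le2.$$
With $\bar W\equiv\max(W,1)$ we have $\Xi(1/\bar W)=\bar W-1$ and $|\Xi'|\le3\bar W$ on $[0,1]$.
Lemma \ref{lem:slab} and the inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ give
$$E\Big|\sqrt{\Xi(\kappa)}-\sqrt{\bar W-1}\Big|\le(3E|\bar W\kappa-1|)^{1/2}\le C\sqrt\eps.$$
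Also $E|\bar W-1-\rho|\le E|W-v|\le\eps\sqrt{2+4\rho}$. Use
$|\sqrt x-\sqrt\rho|\le\sqrt{|x-\rho|}$ if $\rho\le1$, and
$|\sqrt x-\sqrt\rho|\le|x-\rho|/\sqrt\rho$ if $\rho>1$. Either way,
$$E\Big|\sqrt{\bar W-1}-\sqrt\rho\Big|\le C\sqrt\eps.$$
The last three displays yield
$E\big|\Vert\bmu'\Vert-\Vert\bmu\Vert\big|\le2+C\sqrt{d\eps}\le Cd^{1/4}$.

By (\ref{eq:Flip}), the expectations of both outer members of (\ref{eq:sand}) are thus within
$Cd^{1/4}/\sqrt{dT}=C/\sqrt t$ of
$F(\Vert\bmu\Vert)=\log\ell_d\big(\Vert\btheta^0\Vert^2/(2\tau^2)\big)$. Substitution into
(\ref{eq:cmp}) completes the derivation.

\section{Derivation of Result \ref{res:super}}\label{sec:S4}

\subsection{Two Expressions for the Derivative of the Risk}

Put $\widehat\kappa(w)\equiv E_w(\kappa)$ and
$\bh(\bx)\equiv\nabla\log m(\bx)=-\widehat\kappa(\Vert\bx\Vert^2/d)\,\bx$. The posterior mean of
$\bmu'$ is $\bX+\bh(\bX)$, so $Q_n=E\Vert\bZ+\bh(\bX)\Vert^2$. Allow the sample size to be any
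real $\nu>0$, by setting $T=\nu\tau^2/\sigma^2$ and $\bmu=\sqrt\nu\,\btheta^0/\sigma$. This defines
$Q_\nu$ and
$$D(\nu)\equiv-\tfrac d2\log(2\pi e)-E\{\log m(\bmu+\bZ)\},$$
with $D(n)=nR_n$. From (\ref{eq:hs}), $2T\,\partial_T\log g(s)=(s-T)/(s+T)$. Hence
\begin{equation}
-2T\,\partial_T\log m(\bx)=E\left(\frac{1-\lambda^2}{1+\lambda^2}\,\Big|\,\bX=\bx\right).
\label{eq:scale}
\end{equation}
This is bounded and $\Vert\bh(\bx)\Vert\le\Vert\bx\Vert$, so we may differentiate under the
expectation to get
\begin{equation}
2\nu D'(\nu)=-E\{2T\,\partial_T\log m(\bX)\}-E\{\bmu^T\bh(\bX)\}.
\label{eq:Dprime}
\end{equation}
For each fixed $\lambda$, the $N\big(\bzero,(1+T\lambda^2)\bI_d\big)$ density function $k$ satisfies
$$-2T\,\partial_Tk=\nabla^2k+\bx^T\nabla k+d\,k,$$
where $\nabla^2$ is the Laplacian. The same equation therefore holds for $m$. Substitute it into
(\ref{eq:Dprime}) and use Stein's identity $E\{\mathrm{div}\,\bh(\bX)\}=E\{\bZ^T\bh(\bX)\}$, which
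applies because $\bh$ and its derivatives grow polynomially. This gives
$$2\nu D'(\nu)=E\big(\mathrm{div}\,\bh+\Vert\bh\Vert^2+\bZ^T\bh+d\big)=Q_\nu.$$
Consequently
\begin{equation}
\Ksc_n=D(n+1)-D(n)=\int_n^{n+1}\frac{Q_\nu}{2\nu}\,d\nu.
\label{eq:GLX}
\end{equation}
This link between predictive and squared error risk is due to George \textit{et al.} (2006)
and Brown \textit{et al.} (2008).

\subsection{The $\btheta^0=\bzero$ Case}

Setting $\bmu=\bzero$ in (\ref{eq:Dprime}) and using (\ref{eq:scale}) gives the stated identity,
and shows that $Q_\nu<1$ for all $\nu>0$. The bound on $\Ksc_n$ follows from (\ref{eq:GLX}).

For fixed $\bx$, the posterior density function of $\lambda$ is proportional to
$$(T^{-1}+\lambda^2)^{-d/2}\exp\{-\Vert\bx\Vert^2/(2+2T\lambda^2)\}/(1+\lambda^2).$$
This is bounded by $\lambda^{-d}/(1+\lambda^2)$ and converges to it as $T\to\infty$. The limit is
integrable away from zero but not near zero. By Fatou's lemma the posterior distribution of
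$\lambda$ converges to a point mass at zero. Since $\bX\sim N(\bzero,\bI_d)$ for every $\nu$,
bounded convergence gives $Q_\nu\to1$. Then $2n\Ksc_n\to1$ by (\ref{eq:GLX}). This proves part (a).

\subsection{The General $\btheta^0$ Case}

Let $t\ge1$. The posterior mean is $\widetilde{\bmu}+\gamma\bX$, where
$\widetilde{\bmu}\equiv\rho\bX/v$ and $\gamma\equiv1/v-\widehat\kappa(W)$. Since
$\widetilde{\bmu}-\bmu=(\rho\bZ-\bmu)/v$, we have $E\Vert\widetilde{\bmu}-\bmu\Vert^2=d\rho/v$. Thus
$$Q_n=d\rho/v+d\,E(\gamma^2W)+2E(\gamma S),$$
where
$$S\equiv\bX^T(\widetilde{\bmu}-\bmu)=\{\rho(\Vert\bZ\Vert^2-d)+(\rho-1)\bmu^T\bZ\}/v.$$
Direct calculation gives $E(S^2)=d\rho(1+\rho^2)/v^2\le dv$.

Because $v\ge1$, we have $|1/v-1/\bar W|\le|U-1|/\bar W$. Together with Lemma \ref{lem:slab} and
(\ref{eq:tge1}), this gives
$$|\gamma|\le(|U-1|+C\eps)/\bar W.$$
As $W/\bar W^2\le1$, Lemma \ref{lem:W} shows that $d\,E(\gamma^2W)\le C$. Moreover
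$1/\bar W\le1/v+|U-1|$, so that $E(\bar W^{-2})\le10/v$ and
$$E(\gamma^2)\le2\Var(U)+C\eps^2E(\bar W^{-2})\le C/(dv).$$
By the Cauchy-Schwarz inequality $|E(\gamma S)|\le C$. This proves the bound on $Q_n$.

The argument applies to every real $\nu\ge n$, with $\rho$ replaced by $\nu\rho/n$, because $t$
increases with $\nu$. Substitution into (\ref{eq:GLX}) gives
$$\left|\Ksc_n-\frac d2\log\left\{\frac{1+\rho(1+1/n)}{1+\rho}\right\}\right|\le\frac Cn,$$
which completes part (b).

\section{Derivation of Result \ref{res:minimax}}\label{sec:S5}

A sequence of predictive densities defines a joint density function for the data, and its
cumulative risk is the divergence from the true distribution to that density function. Averaged
over any prior, this divergence is at least the mutual information between parameter and data.
Take $\bmu$ uniform on the ball of radius $\sqrt{d\rho}$, and let $\mathcal H$ denote differential
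entropy. By sufficiency,
$$nR_n^\star(b)\ge\mathcal H(\bmu+\bZ)-\tfrac d2\log(2\pi e).$$
The entropy power inequality (Shannon, 1948; Cover \& Thomas, 2006, Chapter 17) states that
$e^{2\mathcal H(\bmu+\bZ)/d}\ge e^{2\mathcal H(\bmu)/d}+e^{2\mathcal H(\bZ)/d}$. Hence
$$nR_n^\star(b)\ge\tfrac d2\log(1+c_d\,\rho),\quad\mbox{where}\quad
c_d^{d/2}\equiv\frac{\{d/(2e)\}^{d/2}}{\Gamma(1+d/2)}.$$
Stirling's bounds give $e^{-1/6}(\pi d)^{-1/2}\le c_d^{d/2}\le1$. Since
$1+c_d\rho\ge c_d(1+\rho)$, the first assertion follows.

With $m$ held fixed, the derivative of $\KL\{N(x\bmu,\bI_d)\Vert m\}$ at $x=1$ is
$E\{\widehat\kappa(W)\bmu^T\bX\}$. This is non-negative, because $\widehat\kappa(W)$ is a
non-negative even function of $\bX$ and the density of $\bX$ is larger at $\bx$ than at $-\bx$
whenever $\bmu^T\bx>0$. So $R_n$ is largest on the boundary of the ball. There, Result
\ref{res:main} and $\Psi(A,B,\omega)\le A$ give
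\begin{align*}
nR_n&\le\tfrac d2\log(1+\rho)+\tfrac12\log d+\log\big(\sqrt{T/r}+\sqrt{r/T}\big)+C\\
&\le\tfrac d2\log(1+\rho)+\tfrac12\log d+\tfrac12|\log(T/r)|+C.
\end{align*}
Combining this with the first assertion gives the second.

\section*{References}

\bib Brown, L.D., George, E.I. \& Xu, X. (2008). Admissible predictive density estimation.
\textit{The Annals of Statistics}, \textbf{36}, 1156--1170.

\bib Cover, T.M. \& Thomas, J.A. (2006). \textit{Elements of Information Theory}, 2nd Edition.
Hoboken, New Jersey: Wiley.

\bib George, E.I., Liang, F. \& Xu, X. (2006). Improved minimax predictive densities under
Kullback-Leibler loss. \textit{The Annals of Statistics}, \textbf{34}, 78--91.

\bib Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem.
\textit{The Annals of Probability}, \textbf{38}, 1672--1689.

\bib Mukherjee, G. \& Johnstone, I.M. (2015). Exact minimax estimation of the predictive density
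in sparse Gaussian models. \textit{The Annals of Statistics}, \textbf{43}, 937--961.

\end{document}
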